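# Rate lower bounds for nonconvex dual averaging under the Kurdyka–Łojasiewicz condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth nonconvex costs on a compact convex set, centralized and distributed dual averaging are known to reduce the best squared gradient mapping at rate $\mathcal O(1/t)$. We ask whether the Kurdyka–Łojasiewicz condition improves this rate, as it does for the projected gradient method. For the Euclidean proximal function, we show that it does not improve the worst-case exponent. We construct explicit polynomial costs on a spectrahedron in $\mathbb R^6$ that satisfy a global Łojasiewicz inequality. For one of them, every admissible step size has an open set of initial points from which the squared gradient mapping has exact order $1/(t\log^3t)$. For each $\epsilon>0$, another satisfies the Polyak–Łojasiewicz inequality and gives a lower bound of order $t^{-1-\epsilon}$ in the same sense. The lower bounds extend to distributed dual averaging with identical local costs over every doubly stochastic network.

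## 1. Introduction

Dual averaging (Nesterov, 2009) projects a running sum of gradients onto the constraint set. Sums are easy to average over a network, which makes the method a natural basis for constrained distributed optimization with unreliable links (Duchi et al., 2012).

For smooth nonconvex costs, Liu et al. (2022) analyzed centralized dual averaging (CDA) and distributed dual averaging (DDA) through the gradient mapping, that is, the scaled difference of consecutive iterates. They proved that its smallest squared norm up to time $t$ is $\mathcal O(1/t)$, and they proposed speeding up DDA under the Kurdyka–Łojasiewicz (KL) condition as future work. There is good reason to expect a gain. On a compact KL problem, the projected gradient method with a small constant step has a trajectory of finite length (Attouch et al., 2013), so the same measure is $o(1/t^2)$. Under the Polyak–Łojasiewicz (PL) inequality it decays geometrically (Karimi et al., 2016).

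Existing results do not decide whether dual averaging shares this gain. Liu et al. (2021) obtained a linear rate for strongly convex costs, but with an update that uses the modulus of strong convexity. The nonconvex analysis of Liu et al. (2025) is unconstrained. In that case constant-step Euclidean dual averaging is gradient descent, whose rate is sharp for general smooth costs (Cartis et al., 2010) and improves on bounded KL trajectories.

The closest negative results are due to Anagnostides et al. (2026a,b). The first paper gives exponential lower bounds for follow-the-regularized-leader in potential games. The second gives a $C^\infty$ cost on which the KKT gap of the Euclidean dynamics stays away from zero. That construction starts from a gradient flow that does not converge pointwise, which the KL condition rules out. To our knowledge, no lower bound close to $1/t$ was known for the gradient mapping on a fixed KL problem.

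This work proves such a bound for the Euclidean proximal function. First, we construct polynomial problems in dimension six that satisfy a Łojasiewicz inequality on the whole feasible set. Second, we show that from suitable initial points the squared gradient mapping of CDA on these problems is within a logarithmic factor of $1/t$, or within a factor $t^\epsilon$ in the PL case. This holds for all non-summable step size sequences in the admissible range. Finally, we transfer the bounds to DDA with identical local costs.

*Notation.* We write $\Pi$ for the Euclidean projection onto the feasible set $\mathcal X$ and $\mathcal N_{\mathcal X}(x)$ for its normal cone. The relation $\alpha\asymp\beta$ means that $\alpha/\beta$ lies between two positive constants. For a quantity $\alpha$ at the current iteration, $\alpha^+$ is its value at the next one and $\Delta\alpha=\alpha^+-\alpha$.

## 2. Problem Statement

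### 2.1 Optimization problem

Let $\mathcal X$ be compact and convex, and consider
$$
f^*=\min_{x\in\mathcal X}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\},\tag{1}
$$
where each $\nabla f_i$ is $L$-Lipschitz on $\mathcal X$. Since we seek lower bounds, we use a global form of the KL condition.

**Definition 1 (global Łojasiewicz inequality).** Problem (1) satisfies the global Łojasiewicz inequality with exponent $\theta\in[1/2,1)$ if, for some $\mu>0$,
$$
\operatorname{dist}\big(0,\nabla f(x)+\mathcal N_{\mathcal X}(x)\big)\ge\mu\,(f(x)-f^*)^\theta,\qquad\forall x\in\mathcal X.\tag{2}
$$
The case $\theta=1/2$ is the PL inequality.

Under (2), every stationary point is a global minimizer.

### 2.2 Communication network

Agent $i$ holds $f_i$. At time $t$ the agents mix their variables with a doubly stochastic matrix $P^{(t)}=[p_{ij}^{(t)}]$, which may be random. The upper bound of Liu et al. (2022) also requires independence over time and a mean-square contraction. Our lower bound holds for every realization, so it covers all networks with those properties, including exact averaging.

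## 3. Dual Averaging Algorithm under the KL Condition

Given $x^{(0)}\in\mathcal X$ and step sizes $a_t>0$, Euclidean CDA is
$$
p^{(0)}=x^{(0)},\qquad x^{(t)}=\Pi(p^{(t)}),\qquad p^{(t+1)}=p^{(t)}-a_t\nabla f(x^{(t)}).\tag{3}
$$

**Definition 2 (gradient mapping).** $G^{(t)}:=(x^{(t)}-x^{(t+1)})/a_t$.

For $a_t\equiv a$, these are the algorithm and the measure of Liu et al. (2022) with proximal function $\|x-x^{(0)}\|^2/(2a)$. The proof of their Theorem 1 shows that, for $a<2/L$,
$$
\sum_{t\ge0}\|G^{(t)}\|^2\le\frac{2(f(x^{(0)})-f^*)}{a(2-aL)}.\tag{4}
$$

We now define the hard problems. Write $x=(w,r,v,u)\in\mathbb R^2\times\mathbb R\times\mathbb R^2\times\mathbb R$. For $\|w\|<1$, let
$$
h(w,r,v)=\max_{\rho\in\mathbb R,\ \eta\in\mathbb R^2}\Big\{\rho r+\langle\eta,v\rangle-\tfrac12(\rho^2+\|\eta\|^2)-\rho\langle w,\eta\rangle\Big\}.
$$
This is a matrix fractional function (Boyd and Vandenberghe, 2004). It is convex, being a maximum of affine functions. From now on $(\rho,\eta)$ denotes the unique maximizer, which depends smoothly on $x$. With $\sigma=\langle w,\eta\rangle$ and $W=\|w\|^2$,
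$$
r=\rho+\sigma,\quad v=\eta+\rho w,\quad h=\tfrac12(\rho^2+\|\eta\|^2)+\rho\sigma,\quad\nabla h=(-\rho\eta,\rho,\eta).\tag{5}
$$
The feasible set is
$$
\mathcal X=\{x:\ \|w\|\le\tfrac12,\ \ h(w,r,v)\le u\le1\}.\tag{6}
$$
It is compact and has nonempty interior. It is a spectrahedron because, for $\|w\|<1$, the inequality $h\le u$ is equivalent to
$$
\begin{bmatrix}1&w^T&r\\ w&I_2&v\\ r&v^T&2u\end{bmatrix}\succeq0 .
$$

Fix an even integer $N\ge2$ and $0<\gamma\le1/(8N)$. The cost is the polynomial
$$
f(x)=u-\frac{r^2}2-\frac{\|q\|^2}4+\frac\gamma N\psi^N,\qquad q=v-rw,\qquad\psi=r-\tfrac12\langle w,q\rangle.\tag{7}
$$
By (5), $q=\eta-\sigma w$ and $\psi=\rho+\frac12(1+W)\sigma$. Hence
$$
f=f_0+\frac\gamma N\psi^N,\qquad f_0=(u-h)+\tfrac14\big(\|\eta\|^2-W\sigma^2\big).\tag{8}
$$

**Proposition 1.** Problem (6)–(7) has $f^*=0$ and satisfies (2) with $\theta=1-1/N$. Every Lipschitz constant of $\nabla f$ on $\mathcal X$ satisfies $L\ge1/2$, so every admissible step size $a<2/L$ is less than $4$.

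*Proof.* On $\mathcal X$ we have $f_0\ge(u-h)+\frac15\|\eta\|^2\ge0$, and $f(0)=0$. Thus $f^*=0$.

The curve $(w,\kappa r,\kappa v,\kappa^2u)$, $\kappa\in[0,1]$, stays in $\mathcal X$. Along it, $f_0$ scales as $\kappa^2$ and $\psi$ as $\kappa$. Let $D=(0,r,v,2u)$ be its derivative at $\kappa=1$. For every $\zeta\in\mathcal N_{\mathcal X}(x)$ we have $\langle\zeta,D\rangle\ge0$, so
$$
\langle\nabla f(x)+\zeta,D\rangle\ge2f_0+\gamma\psi^N\ge2f(x).
$$
By (5) and compactness,
$$
\|D\|\le C\big(|\psi|+\|\eta\|+u-h\big)\le C'(f(x)/\gamma)^{1/N},
$$
where $C$ and $C'$ depend only on $N$. The Cauchy–Schwarz inequality now gives (2). Finally, the $v$-block of $\nabla^2f(0)$ is $-I_2/2$, so $L\ge1/2$. ∎

The main result is stated in terms of $A_t=2+\sum_{\tau<t}a_\tau$.

**Theorem 1.** Consider Problem (6)–(7). There is a nonempty relatively open subset $\mathcal U$ of the boundary of $\mathcal X$ with the following property. For every $x^{(0)}\in\mathcal U$ and all step sizes $a_t\in(0,4]$ with $A_t\to\infty$, the iterates (3) satisfy:

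i) if $N=2$, then for all $t\ge0$,
$$
\|G^{(t)}\|^2\ge c\,A_t^{-1-4\gamma},\qquad f(x^{(t)})-f^*\ge c\,A_t^{-4\gamma};
$$

ii) if $N\ge4$, then for all $t\ge0$,
$$
\|G^{(t)}\|^2\asymp\frac1{A_t\,(\log A_t)^{2+2/(N-2)}},\qquad f(x^{(t)})-f^*\asymp\frac1{(\log A_t)^{N/(N-2)}};
$$

iii) $f(x^{(t)})\to f^*$, but $x^{(t)}$ does not converge.

The constant $c>0$ and the implied constants depend only on $N$, $\gamma$ and $x^{(0)}$. For each fixed $a_0\in(0,4]$, the conclusions also hold for all $x^{(0)}$ in some nonempty open subset of $\mathbb R^6$ contained in $\mathcal X$, with constants that may depend on $a_0$.

**Remark 1.** The bounds hold at every iteration, so they also bound $\min_{t\le k}\|G^{(t)}\|^2$. Since $A_t\le2+4t$, no schedule in the stated range improves the exponent. In the other direction, (4) excludes a lower bound of order $1/(t\log t)$ for any fixed problem and constant step $a<2/L$. The exponent $1$ is therefore optimal, and only the power of the logarithm remains undetermined.

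**Remark 2.** The following heuristic is not used in the proof. The surface $u=h$ is ruled by flat disks, labeled by $(\rho,\eta)$, on which $w$ is a coordinate. The distance from $p^{(t)}$ to $\mathcal X$ grows like $A_t$, and it slows motion across the disks by a factor $M\approx A_t$. With $b\approx\gamma\rho^{N-1}$, the leading terms of the dynamics are
$$
M\dot\rho=-b,\qquad\dot w=-\tfrac b2\eta,\qquad M\dot\eta=\tfrac b2w-\tfrac12\eta,\qquad\dot M=1.
$$
Thus $\rho$ descends on a logarithmic clock, while $(w,\sqrt M\eta)$ is an undamped oscillator of frequency $b/(2\sqrt M)$. The slow descent of $\rho$ sustains a rotation of $w$ at a speed close to $t^{-1/2}$. The proof controls this rotation by an energy and a Wronskian, as in the classical theory of second-order linear differential equations.

### Proof of Theorem 1

We need two lemmas about a single iteration. Let
$$
\Sigma=\{x:\ u=h,\ \|w\|<\tfrac12,\ u<1\}.
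$$
At $x\in\Sigma$, the normal cone is the ray spanned by
$$
\nu=(-\rho\eta,\rho,\eta,-1).
$$
Put $b=\gamma\psi^{N-1}$ and $g=\nabla f+\nu$. Differentiating (7) gives $g_u=0$ and
$$
g_v=\tfrac12\eta-\tfrac12(b-\sigma)w,\qquad g_r=b-\langle w,g_v\rangle,\qquad g_w=\sigma\eta-rg_v-\tfrac b2q.\tag{9}
$$
Consequently,
$$
J:=g_w+\rho g_v+g_r\eta=\tfrac12\big(b+(b-\sigma)W\big)\eta+\sigma\big(b-\tfrac\sigma2\big)w.\tag{10}
$$

For a point $p=x+m\nu$ with $x\in\Sigma$ and $m\ge0$, define
$$
M=1+m,\qquad\xi=\sqrt M\,\eta,\qquad B=\gamma\rho^{N-1}.
$$
We call $p$ *regular* if
$$
0<\rho\le\delta,\qquad\|w\|\le\delta,\qquad\|\xi\|\le\delta,\qquad\|\eta\|\le B.\tag{11}
$$
Here $\delta>0$ is sufficiently small in terms of $N$. The constants $C$ and those in $\mathcal O(\cdot)$ below depend only on $N$. At a regular point,
$$
|\sigma|\le\min\{\delta B,\ \delta^2/\sqrt M\},\qquad b=B(1+\mathcal O(\delta)),\qquad\|g\|=\mathcal O(b).\tag{12}
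$$

For a step size $a\in(0,4]$, set
$$
\omega=\frac{ab}{\sqrt M},\qquad\varepsilon=\frac aM\Big(b+\frac\delta{\sqrt M}\Big),\qquad\lambda=\frac{M+a/2}{\sqrt{M(M+a)}}.
$$
We will repeatedly use
$$
\omega+\varepsilon=\mathcal O(\delta),\qquad(\omega+\varepsilon)^2=\mathcal O(\varepsilon),\qquad\frac\omega{\sqrt M}\le\varepsilon,\qquad1\le\lambda^2\le1+\frac a{M^{3/2}}.
$$
Finally, $\operatorname{Lin}(\alpha)$ denotes a vector $c_1w+c_2\xi$ with scalars $c_1,c_2=\mathcal O(\alpha)$.

**Lemma 1.** Let $p$ be regular, $a\in(0,4]$ and $p^+=p-a\nabla f(x)$. Then $p^+=x^++m^+\nu^+$ with $x^+\in\Sigma$ and $m^+>0$. Moreover,
$$
0.9a\le\Delta M\le1.1a,\qquad0.9\frac{aB}{M^+}\le-\Delta\rho\le1.1\frac{aB}{M^+},\qquad\|\Delta\eta\|=\mathcal O\Big(\frac{ab}M\Big),\tag{13}
$$
and
$$
w^+=w-\frac a{1+\rho^2}J+\operatorname{Lin}(\varepsilon),\qquad\xi^+=\lambda\xi+\frac{a(b-\sigma)}{2\sqrt M}w+\operatorname{Lin}(\varepsilon).\tag{14}
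$$

*Proof.* We have $p^+=x+(m+a)\nu-ag$ and $\Pi(x+(m+a)\nu)=x$. Since $\Pi$ is nonexpansive,
$$
\|\Delta x\|\le a\|g\|=\mathcal O(ab)=\mathcal O(\delta).
$$
The constraints $\|w\|\le1/2$ and $u\le1$ are therefore inactive at $x^+$. Hence $p^+=x^++m^+\nu^+$ with $m^+\ge0$, and $m^+>0$ implies $x^+\in\Sigma$.

The $u$-component of this identity reads $m^+=m+a+\Delta u$. As $|\Delta u|\le a/10$, we obtain $m^+>0$, the first bound in (13), and $M\le M^+\le6M$. The other components are
$$
\begin{aligned}
\Delta r+m^+\Delta\rho+\rho\,\Delta u&=-ag_r,\\
\Delta v+m^+\Delta\eta+\eta\,\Delta u&=-ag_v,\\
\Delta w-m^+\Delta(\rho\eta)-\rho\eta\,\Delta u&=-ag_w.
\end{aligned}\tag{15}
$$

The first two lines give $m^+(|\Delta\rho|+\|\Delta\eta\|)=\mathcal O(ab)$. The same bound holds without the factor $m^+$, because $(\rho,\eta)$ is Lipschitz in $x$. Adding the two bounds yields $|\Delta\rho|+\|\Delta\eta\|=\mathcal O(ab/M)$. It follows from this and (5) that
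$$
\Delta\sigma=\langle w^+,\Delta\eta\rangle+\langle\eta,\Delta w\rangle=\mathcal O(\delta\omega),\qquad\Delta r=\mathcal O(\omega),\qquad\Delta u=\mathcal O(\omega).
$$
The first line of (15) now gives
$$
M^+\Delta\rho=-ag_r-\Delta\sigma-\rho\,\Delta u=-aB(1+\mathcal O(\delta)),
$$
which completes (13).

To prove (14), we use
$$
\Delta v=\Delta\eta+\rho^+\Delta w+w\,\Delta\rho,\qquad\Delta(\rho\eta)=\rho^+\Delta\eta+\eta\,\Delta\rho.
$$
The second line of (15) becomes
$$
M^+\Delta\eta+\rho^+\Delta w=-ag_v-w\,\Delta\rho-\eta\,\Delta u=-ag_v+\operatorname{Lin}(\varepsilon).\tag{16}
$$
Add $\rho^+$ times the second line and $\eta$ times the first line to the third line of (15). The terms containing $m^+$ cancel, leaving
$$
\begin{aligned}
\rho^+\Delta\eta+\big(1+(\rho^+)^2\big)\Delta w&=-aJ-a\,\Delta\rho\,g_v-\rho^+\Delta\rho\,w-(\Delta r+\rho^+\Delta u)\eta\\
&=-aJ+\operatorname{Lin}(\varepsilon).
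\end{aligned}\tag{17}
$$

By (9), (10) and (12), $g_v=\operatorname{Lin}(b+M^{-1/2})$ and $aJ=\operatorname{Lin}(\omega)$. The $2\times2$ coefficient matrix of (16)–(17) has determinant at least $M^+$. Cramer's rule therefore gives
$$
\Delta\eta=\operatorname{Lin}\big(aM^{-1}(b+M^{-1/2})\big).
$$
Since $\rho^+=\mathcal O(\delta)$, we have $\rho^+\Delta\eta=\operatorname{Lin}(\varepsilon)$. Substituting this into (17) proves the first formula in (14), because replacing $\rho^+$ by $\rho$ costs only $\operatorname{Lin}(\varepsilon)$.

In particular $\Delta w=\operatorname{Lin}(\omega+\varepsilon)$, so (16) gives $M^+\Delta\eta=-ag_v+\operatorname{Lin}(\omega+\varepsilon)$. Therefore
$$
\xi^+=\sqrt{M^+}(\eta+\Delta\eta)=\frac{M^+-a/2}{\sqrt{MM^+}}\,\xi+\frac{a(b-\sigma)}{2\sqrt{M^+}}\,w+\operatorname{Lin}(\varepsilon).
$$
Replacing $M^+$ by $M+a$ in the first coefficient changes it by $\mathcal O(|\Delta u|/M)=\mathcal O(\varepsilon)$. Replacing $M^+$ by $M$ in the second changes it by $\mathcal O(a^2bM^{-3/2})=\mathcal O(\varepsilon)$. This proves (14). ∎

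The energy $H$ and the Wronskian $\ell$ are defined by
$$
U=\tfrac13\log(1+3W),\qquad H=\|\xi\|^2+(1+\rho^2)U,\qquad\ell=\det(w,\xi).
$$
With $Q=\|w\|^2+\|\xi\|^2$, we have $H\ge Q/2$ whenever $\|w\|\le1/2$.

**Lemma 2.** Under the assumptions of Lemma 1:

i) $\rho>\rho^+\ge\rho\,(M/M^+)^{2\gamma}$, and $B^+\sqrt{M^+}\ge B\sqrt M$;

ii) $H^+\le(1+aM^{-3/2}+C\varepsilon)H$;

iii) if $\ell\ne0$, then $\ell^+/\ell\ge\exp(\Delta U-C\varepsilon)$.

*Proof.* i) By (13), $a/M^+\le1$ and $0<-\Delta\rho/\rho\le1.1\gamma a/M^+\le0.07$. Hence
$$
\log\frac\rho{\rho^+}\le1.21\,\gamma\frac a{M^+}\le2\gamma\frac{\Delta M}{M^+}\le2\gamma\log\frac{M^+}M.
$$
The claim about $B$ follows from $2\gamma(N-1)\le1/2$.

ii) From (10), $\langle w,J\rangle=\frac12b\sigma(1+3W)-W\sigma^2$. By (14),
$$
\Delta W=-\frac{2a\langle w,J\rangle}{1+\rho^2}+\mathcal O(\varepsilon Q),\qquad(\Delta W)^2=\mathcal O(\varepsilon Q).
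$$
Taylor expansion of $U$ gives
$$
(1+\rho^2)\Delta U=-ab\sigma+\frac{2W}{1+3W}\,a\sigma^2+\mathcal O(\varepsilon Q).\tag{18}
$$
Since $\langle w,\xi\rangle=\sqrt M\sigma$ and $(\lambda-1)\omega=\mathcal O(\varepsilon)$, the second formula in (14) gives
$$
\|\xi^+\|^2=\lambda^2\|\xi\|^2+ab\sigma-a\sigma^2+\mathcal O(\varepsilon Q).
$$
When these two identities are added, the terms $ab\sigma$ cancel and the coefficient of $a\sigma^2$ is negative. Together with $0<\rho^+<\rho$, this proves ii).

iii) Write (14) as $w^+=T_{11}w+T_{12}\xi$ and $\xi^+=T_{21}w+T_{22}\xi$. By (10) and (12),
$$
\begin{aligned}
T_{11}&=1-\frac{a\sigma(b-\sigma/2)}{1+\rho^2}+\mathcal O(\varepsilon),&T_{12}&=-\frac\omega2(1+\mathcal O(\delta))+\mathcal O(\varepsilon),\\
T_{21}&=\mathcal O(\omega+\varepsilon),&T_{22}&=\lambda+\mathcal O(\varepsilon).
\end{aligned}\tag{19}
$$
Thus
$$
\frac{\ell^+}\ell=\det T=\lambda\Big(1-\frac{a\sigma(b-\sigma/2)}{1+\rho^2}+\mathcal O(\varepsilon)\Big).
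$$
The expression in parentheses is $1+\mathcal O(\omega+\varepsilon)$, so it is positive. Taking logarithms and using $\lambda\ge1$ and (18), we obtain
$$
\log\frac{\ell^+}\ell\ge\Delta U+\frac{a\sigma^2}{1+\rho^2}\Big(\frac12-\frac{2W}{1+3W}\Big)-C\varepsilon\ge\Delta U-C\varepsilon.\qquad∎
$$

We now prove Theorem 1. A subscript $t$ indicates the value of a quantity at $p^{(t)}$.

*Step 1: the trajectory stays regular.* Along any run of regular points, (13) and $M^+\le6M$ give
$$
\sum_t\frac{a_t}{M_t^{3/2}}\le C\int_1^\infty\frac{dM}{M^{3/2}},\qquad\sum_t\frac{a_tb_t}{M_t}\le C\sum_t(\rho_t-\rho_{t+1})\le C\delta.
$$
Hence $\sum_t\varepsilon_t=\mathcal O(\delta)$. By Lemma 2 ii), there is $K\ge1$, depending only on $N$, such that $H_t\le KH_0$ along the run and at the iterate following it. Define
$$
\mathcal P=\Big\{x+m\nu:\ x\in\Sigma,\ m\ge0,\ 0<\rho<\delta,\ H<\frac{B^2}{2K},\ \ell\ne0\Big\}.
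$$
Let $\mathcal U$ consist of the points of $\mathcal P$ with $m=0$. Since $(w,\rho,\eta)$ are coordinates on $\Sigma$, the set $\mathcal U$ is nonempty and relatively open in the boundary of $\mathcal X$.

Let $p^{(0)}\in\mathcal P$, and suppose that all iterates before time $t$ are regular. Then $0<\rho_t\le\rho_0<\delta$ and
$$
Q_t\le2KH_0<B_0^2\le\delta^2.
$$
By Lemma 2 i), $\|\eta_t\|\le B_0/\sqrt{M_t}\le B_t$. Thus $p^{(t)}$ is regular, and by induction so is the whole trajectory. Lemma 2 iii) shows that $\ell_t$ keeps its sign and, for small $\delta$,
$$
|\ell_t|\ge|\ell_0|/2,\qquad\forall t\ge0.\tag{20}
$$

*Step 2: the size of the gradient mapping.* From here on, constants may also depend on $\gamma$ and $p^{(0)}$. By (13), $M_t\asymp A_t$. Since $B_t\sqrt{M_t}\ge B_0$,
$$
\frac{\varepsilon_t}{\omega_t}=\frac1{\sqrt{M_t}}+\frac\delta{b_tM_t}\le\frac{1+2/B_0}{\sqrt{M_t}}.\tag{21}
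$$
So there is $M_*$ such that $T_{12}\le-\omega_t/4$ in (19) whenever $M_t\ge M_*$. At those times,
$$
\|w_t\|\,\|w_{t+1}-w_t\|\ge|\det(w_t,w_{t+1})|=|T_{12}\ell_t|\ge\frac{|\ell_0|}8\,\omega_t.\tag{22}
$$
When $M_t<M_*$, (13) gives $|\rho_{t+1}-\rho_t|\asymp\omega_t$, and $\rho$ is Lipschitz in $x$. In both cases $\|x^{(t+1)}-x^{(t)}\|$ is at least a constant multiple of $\omega_t$.

The reverse bound follows from (5), (13), (14) and (21). Dividing by $a_t$, we obtain
$$
\|G^{(t)}\|^2\asymp\frac{B_t^2}{M_t}\asymp\frac{\rho_t^{2N-2}}{A_t}.\tag{23}
$$
Also, (8), (12) and $\|\eta_t\|^2\le B_t^2\le\rho_t^N$ give
$$
f(x^{(t)})-f^*\asymp\rho_t^N.\tag{24}
$$

*Step 3: the decay of $\rho_t$.* By (13), $a_t/M_{t+1}\asymp\log(M_{t+1}/M_t)$. In particular, $\sum_ta_t/M_{t+1}=\infty$.

If $N=2$, Lemma 2 i) gives $\rho_t\ge\rho_0(M_0/M_t)^{2\gamma}$. With (23) and (24), this proves i). Moreover, $\rho_{t+1}\le(1-0.9\gamma a_t/M_{t+1})\rho_t$, so $\rho_t\to0$.

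If $N\ge4$, then $\rho_{t+1}\asymp\rho_t$ and (13) yield
$$
\rho_{t+1}^{2-N}-\rho_t^{2-N}\asymp\rho_t^{1-N}(\rho_t-\rho_{t+1})\asymp\log(M_{t+1}/M_t).
$$
Summing gives $\rho_t^{2-N}\asymp\log A_t$. With (23) and (24), this proves ii).

In both cases $f(x^{(t)})\to f^*$. By (20), $\|w_t\|\ge|\ell_0|/(2\delta)$. By (22), the polar angle of $w_t$ eventually moves in one direction, with increments of order $\omega_t\to0$. Since $B_t\sqrt{M_t}\ge B_0$, the sum $\sum_t\omega_t$ dominates a multiple of $\sum_ta_t/M_t=\infty$. Hence $w_t$ circles the origin infinitely often while staying away from it. This proves iii).

*Step 4: interior initial points.* Fix $a_0$ and choose $x^{(0)}\in\mathcal U$ with $H_0<B_0^2/(8K^2)$. Then $H_1\le KH_0$, and Lemma 2 i) gives $B_1\ge6^{-1/4}B_0\ge B_0/2$. Thus $p^{(1)}\in\mathcal P$ and $m_1>0$.

The part of $\mathcal P$ with $m>0$ is open in $\mathbb R^6$, by continuity of $\Pi$. Every sufficiently close initial point in $\mathcal X$ therefore also has $p^{(1)}\in\mathcal P$, as well as $G^{(0)}\ne0$ and $f(x^{(0)})>f^*$. Steps 1–3 apply to it from time $1$ on. Since $\mathcal X$ is the closure of its interior, these initial points include a nonempty open subset of $\mathbb R^6$. ∎

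## 4. Distributed Dual Averaging under the KL Condition

### 4.1 Analysis setup

With the Euclidean proximal function and step size $a$, the DDA algorithm of Liu et al. (2022) starts from $x_i^{(0)}=x^{(0)}$, $z_i^{(0)}=0$ and $s_i^{(0)}=\nabla f_i(x^{(0)})$. It iterates
$$
\begin{aligned}
z_i^{(t+1)}&=\sum_jp_{ij}^{(t)}\big(z_j^{(t)}+s_j^{(t)}\big),\qquad x_i^{(t+1)}=\Pi\big(x^{(0)}-az_i^{(t+1)}\big),\\
s_i^{(t+1)}&=\sum_jp_{ij}^{(t)}s_j^{(t)}+\nabla f_i(x_i^{(t+1)})-\nabla f_i(x_i^{(t)}).
\end{aligned}\tag{25}
$$
Let $\bar z^{(t)}$ be the mean of the $z_i^{(t)}$ and $y^{(t)}=\Pi(x^{(0)}-a\bar z^{(t)})$. The residual used there is
$$
R^{(t)}=\frac n{a^2}\big\|y^{(t)}-\Pi\big(x^{(0)}-a\bar z^{(t)}-a\nabla f(y^{(t)})\big)\big\|^2+\sum_{i=1}^n\|x_i^{(t)}-y^{(t)}\|^2.
$$
Their Theorem 2 states that $\min_{t<k}\mathbb E[R^{(t)}]=\mathcal O(1/k)$, under a network-dependent step size condition that implies $a<2/L$.

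### 4.2 Rate of convergence

**Theorem 2.** Let $\mathcal X$ be given by (6), and let every $f_i$ equal the polynomial (7). Let $x^{(0)}\in\mathcal U$ and $a\in(0,4]$. For every $n$, every sequence of doubly stochastic matrices and every $k\ge1$,
$$
\min_{t<k}R^{(t)}\ \ge\ \begin{cases}\dfrac{c\,n}{(2+ak)^{1+4\gamma}},&N=2,\\[3mm]\dfrac{c\,n}{(2+ak)\,\big(\log(2+ak)\big)^{2+2/(N-2)}},&N\ge4,\end{cases}
$$
where $c>0$ depends only on $N$, $\gamma$ and $x^{(0)}$. For a random network, the same bounds hold for $\min_{t<k}\mathbb E[R^{(t)}]$.

*Proof.* Let $x^{(t)}$ be generated by (3) with $a_t\equiv a$. We claim that, for every agent $i$,
$$
z_i^{(t)}=\sum_{\tau<t}\nabla f(x^{(\tau)}),\qquad x_i^{(t)}=x^{(t)},\qquad s_i^{(t)}=\nabla f(x^{(t)}).
$$
These identities hold at $t=0$, and (25) preserves them because each row of $P^{(t)}$ sums to one. Therefore $y^{(t)}=x^{(t)}$ and $R^{(t)}=n\|G^{(t)}\|^2$ for every realization of the network. Theorem 1 completes the proof. ∎

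## 5. Example

We compare the cases $N=2$ and $N=4$ with the projected gradient method $x^{(t+1)}=\Pi(x^{(t)}-a\nabla f(x^{(t)}))$, using a constant step $a<1/L$ for both algorithms. The costs have degrees $6$ and $12$, respectively.

Under (2), the cost error of the projected gradient method decays geometrically for $\theta=1/2$ and is $\mathcal O(k^{-1/(2\theta-1)})$ for $\theta>1/2$ (Frankel et al., 2015). Summing its sufficient decrease inequality over $k/2\le t\le k$ then bounds its gradient mapping. The dual averaging column follows from Theorem 1 for $x^{(0)}\in\mathcal U$. All entries are proved rates, and no simulation is involved.

| Problem | Quantity | Projected gradient | Dual averaging |
|---|---|---|---|
| $N=2$, $\theta=1/2$ | $f(x^{(k)})-f^*$ | geometric | $\Omega(k^{-4\gamma})$ |
| | $\min_{t\le k}\lVert G^{(t)}\rVert^2$ | geometric | $\Omega(k^{-1-4\gamma})$ |
| $N=4$, $\theta=3/4$ | $f(x^{(k)})-f^*$ | $\mathcal O(k^{-2})$ | $\Theta(1/\log^2k)$ |
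| | $\min_{t\le k}\lVert G^{(t)}\rVert^2$ | $\mathcal O(k^{-3})$ | $\Theta(1/(k\log^3k))$ |

In the first problem $\gamma$ can be arbitrarily small, so no exponent larger than $1$ is valid for all PL problems. In the second, a single polynomial problem excludes every such exponent at once.

## 6. Conclusion

We proved that the exponent in the $\mathcal O(1/t)$ bound for the squared gradient mapping of Euclidean dual averaging is optimal, in both the centralized and distributed settings. This remains true in dimension six for polynomial costs on a spectrahedron that satisfy a global Łojasiewicz inequality, including the PL inequality. A polynomial speed-up under the KL condition thus requires further assumptions or a change to the algorithm beyond tuning its step sizes within the admissible range.

Two questions remain open. Our examples attain logarithmic powers arbitrarily close to $2$ from above, whereas (4) only excludes powers up to $1$. We also have not treated non-Euclidean proximal functions.
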